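# Beyond Global Minimisers: Tail-Law Identification from the Guidance Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion samplers can be steered towards realistic extreme outcomes by the gradient of a tail scoring rule. The identification theorem for TailDiff [Zhao et al., 2026] concerns exact minimisers of an ideal population loss, whereas its sampler follows the gradient of a smoothed, non-convex loss on a finite batch. We prove that this gradient already identifies the tail law. For any reference with a finite mean, the generated $\alpha$-tail CDF lies in a band around its target, of width $O(\log B/\lambda)$ and height $O\big(1/(\alpha B)+\sqrt{\|g\|_1/\alpha}\big)$. Here $B$ is the batch size, $\lambda$ the sigmoid steepness and $g$ the gradient. Examples attain each of the three terms and show that $\lambda\gg\log B$ is the exact threshold for identification. For non-degenerate projections, bounded coefficients and fixed steepness, we then prove that the guided sampler converges to the target tail law.

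## 1 Introduction

A simulator used for stress testing is judged by its worst outcomes, which a pretrained generator often reproduces poorly. TailDiff [Zhao et al., 2026] corrects them during sampling. It projects a batch of denoised paths to scalar outcomes, scores the lowest $\alpha$ fraction against a reference, and moves the paths along the negative gradient of that score.

The main theorem of Zhao et al. states that, for a regular reference, the population score is minimised exactly by the laws with the correct tail. A gradient method needs more, because it can stall wherever its gradient is small. The theorem does not exclude such states, and its authors leave convergence of the sampler open.

We strengthen the theorem in three ways:

- **Identification:** We bound the tail-law error of a finite batch by the gradient of its smoothed loss. No optimality is assumed, and the reference may have atoms and gaps, so empirical references are covered (Theorem 1).
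- **Sharpness:** Each term of the bound is necessary. When $\lambda=O(\log B)$, batches with arbitrarily small gradient can have a tail error of constant size (Theorem 2).
- **Convergence:** Under Assumption 1, the guided sampler reaches the target tail laws of several projections simultaneously, from any initial law (Theorem 3).

The key step is a closed form for the gradient, which obeys a one-sided maximum principle.

## 2 Related Work

### 2.1 Scores for Tails

Value-at-Risk (VaR) and Expected Shortfall (ES) are jointly elicitable [Fissler and Ziegel, 2016]. The whole tail is identified by the quantile-weighted CRPS [Gneiting and Ranjan, 2011] and by the quantile–tail-law score of Fissler et al. [2026, Sec. 5.3]. The argument of Fissler et al. needs no continuity of the reference, so we claim no novelty for removing that assumption at the population level.

Our closest predecessor is Zhao et al. [2026], who introduce the smoothed loss. They split its gradient into three channels and bound it from above. Theorem 1 supplies a lower bound in terms of the tail error.

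### 2.2 Distributional Guidance

Mahdizadeh Sani et al. [2026] guide a sampler by maximum mean discrepancy and prove concentration of the guidance gradient. Howard and Nüsken [2026] prove convergence for a reweighted particle scheme. Liang and Yu [2026] bound the sampling error for a KL-regularised CVaR target, and Cherkaoui et al. [2026] repair radial tails after sampling. These results concern other objectives and samplers, and we know of none that covers the TailDiff gradient.

### 2.3 Critical Points and Langevin Dynamics

On the line, gradient flows of the full Cramér distance can be analysed through quantile functions [Duong et al., 2024]. Rosenzweig et al. [2026] prove rigidity of absolutely continuous critical points for energy kernels. In our loss, the weights and the tail boundary also move with the sample, which calls for a different argument.

Our passage from gradients to dynamics adapts the weighted $L^2$ method of simulated annealing [Holley et al., 1989]. It also borrows the idea that descent directions give isoperimetry away from a target set [Zhang et al., 2017, Chen and Sridharan, 2024].

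## 3 The Tail-Law Identification Problem

Let $\mathcal M^1$ be the laws on $\mathbb R$ with a finite mean, identified with their CDFs, and let $Q_u$ denote the lower $u$-quantile. Fix $\alpha\in(0,1)$. The tail law of $F$ is $F^\alpha=\min\{F,\alpha\}/\alpha$. Its upper endpoint is VaR and its mean is ES.

Let $P\in\mathcal M^1$ be the reference and $q=Q_\alpha(P)$. Put $A_G(x)=\mathrm{CRPS}(G,x)-2x$, where $\mathrm{CRPS}(G,x)=\mathbb E|Z-x|-\frac12\mathbb E|Z-Z'|$ for independent $Z,Z'\sim G$. The TL–CRPS score of a boundary $v$ and a law $G\in\mathcal M^1$, and its excess, are

$$
L_P(v,G)=\mathbb E_{Y\sim P}A_G(Y\wedge v)-(1-\alpha)A_G(v),\qquad \mathcal E_P(v,G)=L_P(v,G)-L_P(q,P^\alpha).
$$

Theorem 1 of Zhao et al. assumes that $P$ is continuous, and strictly increasing near $q$. It decomposes $\mathcal E_P(Q_\alpha(F),F^\alpha)$ into non-negative terms and concludes that the excess vanishes exactly when $F^\alpha=P^\alpha$.

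## 4 The Finite Objective and the Guided Sampler

### 4.1 Soft Boundary and Soft Tail Law

Let $B\ge16$, let $k=\alpha B$ be an integer, and let $\lambda>0$. For a batch $z\in\mathbb R^B$ with empirical law $F$, and with $\sigma$ the logistic CDF, define $v$, $G$ and $\ell$ by

$$
u_i=\sigma(\lambda(v-z_i)),\qquad \sum_i u_i=k,\qquad G=\frac1k\sum_i u_i\delta_{z_i},\qquad \ell(z)=L_P(v,G). \tag{1}
$$

This is the TailDiff loss for one projection. As in the synthetic experiments of Zhao et al., the two sigmoids share one steepness. We take the root to be exact and omit numerical clipping.

A batch is *regular* if $z_1,\dots,z_B,v$ are distinct, which holds for almost every $z$. At a regular batch, $g$ denotes the gradient of $\ell$ returned by the TailDiff backward pass, with $\lambda$ held fixed. It equals $\nabla\ell$ unless $v$ or some $z_i$ is an atom of $P$. Lemma 1 gives its value in all cases.

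### 4.2 Guided Reverse Steps

Rescale the guidance window to $t\in[0,1]$, with $T$ steps at times $t_l=l/T$. Let $\Phi(t,\cdot):\mathbb R^d\to\mathbb R^J$ be the denoiser followed by $J$ projections. Projection $j$ has reference $P_j\in\mathcal M^1$, fixed steepness $\lambda_j$, and gradient $(g_{jm})_{m\le B}$ evaluated at the values $\Phi_j(t_l,X_l^{(m)})$. With guidance scale $\gamma=\Gamma/T$, the paths evolve by

$$
X_{l+1}^{(m)}=X_l^{(m)}+\frac{b(t_l,X_l^{(m)})}{T}+\frac{\varsigma(t_l)}{\sqrt T}\,\xi_l^{(m)}-\gamma\chi(t_l)\sum_{j}g_{jm}\nabla\Phi_j(t_l,X_l^{(m)}). \tag{2}
$$

The $\xi_l^{(m)}$ are independent standard Gaussian vectors, and the initial batch has an arbitrary law. Any bounded measurable convention for $g$ may be used at non-regular batches.

**Assumption 1.** The drift $b$ is bounded and continuous. The functions $\varsigma,\chi$ are positive and Lipschitz. The map $\Phi$ is $C^1$ in $(t,x)$ with bounded derivatives, and $D_x\Phi\,D_x\Phi^{\mathsf T}\succeq\kappa^2I$ for some $\kappa>0$.

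For example, take a DDPM with variances $\beta(t_l)/T$, where $\beta$ is positive and Lipschitz. In the coordinate $\tilde x=x/\sqrt{\bar\alpha}$, its guided update has the form (2), up to vanishing corrections that Appendix C.4 allows. Its denoiser is $\tilde x+(1-\bar\alpha)s_\theta/\sqrt{\bar\alpha}$, where $s_\theta$ is the learned score. Suppose that $s_\theta$ and its first derivatives in $(t,\tilde x)$ are bounded and continuous, as for the exact score of Student-$t$ data. Then Assumption 1 holds for linearly independent linear projections on any sufficiently short low-noise window.

## 5 Theoretical Analysis

We first record a two-sided form of population identification. We then replace optimality by the size of the gradient, show that the resulting bound is sharp, and apply it to the sampler.

**Population score.** Write $\mathcal C(G)=\int(G-P^\alpha)^2dx$ and $\mathcal B(v)=\int_q^v(P-\alpha)\,dx\ge0$.

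**Proposition 1** (Two-sided excess bound)**.** *For all $P,G\in\mathcal M^1$ and $v\in\mathbb R$,*

$$
\alpha\,\mathcal C(G)+\mathcal B(v)\le\mathcal E_P(v,G)\le2\alpha\,\mathcal C(G)+4\mathcal B(v).
$$

Taking $(v,G)=(Q_\alpha(F),F^\alpha)$ recovers the identification statement of Zhao et al. The proof is in Appendix A.

**Identification from the gradient.** Our main result is deterministic. It therefore also applies when $\lambda$ is computed from the batch and detached, as in TailDiff.

**Theorem 1** (Finite-batch identification of the tail law)**.** *Let $P\in\mathcal M^1$, let $z$ be any regular batch, and put*

$$
r=\frac{8\log B}{\lambda},\qquad \varepsilon=20\max\Big\{\frac1{\alpha B},\ \sqrt{\frac{\|g\|_1}{2\alpha}}\Big\}.
$$

*Then, for every $x\in\mathbb R$,*

$$
P^\alpha(x-r)-\varepsilon\ \le\ F^\alpha(x)\ \le\ P^\alpha(x+r)+\varepsilon. \tag{3}
$$

**Interpretation.** The bound concerns the unsmoothed tail of the batch, on which risk is evaluated. Above the resolution set by $B$ and $\lambda$, a wrong tail always produces a gradient of definite size. At a stationary batch, the vertical error is of order $1/k$, whereas independent draws from a continuous reference fluctuate at order $1/\sqrt k$. Appendix B.2 gives the proof.

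**Sharpness.** Let $P$ be uniform on $[0,1]$ and write $\mathrm{KS}=\sup_x|F^\alpha(x)-P^\alpha(x)|$. Theorem 1 gives

$$
\mathrm{KS}\le\frac{20}{k}+20\sqrt{\frac{\|g\|_1}{2\alpha}}+\frac{8\log B}{\alpha\lambda}.
$$

**Theorem 2** (All three terms are necessary)**.** *Let $P$ be uniform on $[0,1]$.*

1. *Every batch has $\mathrm{KS}\ge1/(2k)$.*
2. *For each integer $1\le m<k$, some batch has $\mathrm{KS}\ge m/k$ and $\sqrt{\|g\|_1/\alpha}\to m/k$ as $\lambda\to\infty$.*
3. *If $B\ge B_0(\alpha)$ and $\lambda\le B^{1/3}$, there are regular batches with arbitrarily small $\|g\|_1$ and*

$$
\mathrm{KS}\ge\frac1{6\alpha}\min\Big\{\frac\alpha2,\ 1-\alpha,\ \frac{\log B}{2\lambda}\Big\}.
$$

*Consequently, for fixed $\alpha$ and $B\to\infty$, the condition $\|g\|_1\to0$ forces $\mathrm{KS}\to0$ if and only if $\lambda/\log B\to\infty$.*

**Interpretation.** Letting the smoothing vanish is not enough. If a group of $k+1$ values separates from the bulk, the soft boundary lies at least of order $\log B/\lambda$ above most of them. The boundary force then holds the tail in the wrong place, while the bulk receives almost no gradient. Appendix B.3 gives the construction.

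**Convergence of the sampler.** For $20\le k\le B-20$, put $q^\pm=Q_{\alpha\pm15/B}(P)$ and

$$
\Delta_B(P)=\int_{-\infty}^q\min\{P(x),1/B\}^2dx+\frac{q^+-q^-}{B}.
$$

For fixed $P\in\mathcal M^1$ and $\alpha$, this is $O(1/B)$. By dominated convergence it is $o(1/B)$ when the $\alpha$-quantile is unique.

**Theorem 3** (Terminal accuracy of the guided sampler)**.** *Suppose that Assumption 1 holds and $20\le k\le B-20$. Let $F_j$ be the empirical law of the terminal values $\Phi_j(1,X_T^{(m)})$, $m\le B$. For a universal constant $C$,*

$$
\lim_{\Gamma\to\infty}\limsup_{T\to\infty}\ \mathbb P\Bigg(\sum_j\int(F_j^\alpha-P_j^\alpha)^2dx>\frac C{\alpha^2}\sum_j\Big[\frac{\log B}{\lambda_j}+\Delta_B(P_j)\Big]\Bigg)=0.
$$

**Corollary 1** (Recovery of the tail law, VaR and ES)**.** *Under Assumption 1, fix $\alpha$ and the references. Let $B\to\infty$ with $\lambda_j/\log B\to\infty$ for all $j$. For each $B$, take $\Gamma$ and then $T$ sufficiently large. The following limits hold in probability.*

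1. *Each $F_j^\alpha$ converges to $P_j^\alpha$ in Cramér distance.*
2. *If the reference $\alpha$-quantiles are unique, VaR converges to its reference value.*
3. *If in addition $\lambda_j/(B\log B)\to\infty$ for all $j$, then $W_1(F_j^\alpha,P_j^\alpha)\to0$, so ES converges too.*

The limiting accuracy does not depend on the backbone or on $d$, although the required $\Gamma$ and $T$ may. Appendix C proves both results.

## 6 Discussion

The TailDiff loss identifies the tail law through its gradient, which is the information the sampler uses. The analysis also gives a design rule that the population theorem cannot reveal: to exclude false near-stationary states, the steepness must outgrow the logarithm of the batch size.

**Limitations and future work.** The constants in Theorem 1 are not optimised and are loose at $B=1000$, $\alpha=0.05$. Theorem 3 is asymptotic in $\Gamma$ and $T$, keeps each $\lambda_j$ fixed, and assumes bounded coefficients. Its rank condition prevents gradients of different projections from cancelling. That condition fails in the financial benchmark of Zhao et al., where portfolios outnumber assets, although Theorem 1 still applies to each projection there. Convergence for dependent projections and preservation of the bulk remain open.

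## A The Population Score

*Proof of Proposition 1.* Put $R(x)=\mathbb E(x-Y)_+-\alpha x$, whose right derivative is $P-\alpha$. The identity $|a-b|=a+b-2(a\wedge b)$ gives $A_G(x)=\mathbb E(Z\wedge Z')-2\mathbb E(Z\wedge x)-x$. Hence

$$
L_P(v,G)=R(v)+2\,\mathbb ER(Z\wedge v)+\alpha\,\mathbb E(Z\wedge Z'). \tag{4}
$$

The two expectations are

$$
\mathbb ER(Z\wedge v)=R(v)-\int_{-\infty}^vG(P-\alpha),\qquad \mathbb E(Z\wedge Z')=v+\int_v^\infty(1-G)^2-\int_{-\infty}^v(2G-G^2).
$$

With $\bar P=P/\alpha$, it follows that

$$
\alpha^{-1}L_P(v,G)=\int_{-\infty}^v(G^2-2G\bar P+3\bar P)+\int_v^\infty(1-G)^2-2v.
$$

Subtracting the value at $(q,P^\alpha)$ gives $\mathcal E_P=\alpha\int\psi$, where

$$
\psi=\begin{cases}(1-G)^2+(1-\bar P)^2+(1-\bar P),&v\le x<q,\\ (1-G)^2+(\bar P-1)(3-2G),&q\le x<v,\\ (G-P^\alpha)^2,&\text{otherwise}.\end{cases}
$$

In the first two cases, $(G-P^\alpha)^2+|\bar P-1|\le\psi\le2(G-P^\alpha)^2+4|\bar P-1|$. Integration completes the proof. □

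## B Identification from the Gradient

### B.1 Closed Form of the Gradient

Sort the batch so that $z_1\le\dots\le z_B$. Put

$$
s_i=1-u_i,\qquad c_i=u_is_i,\qquad U_i=\sum_{l\le i}u_l,\qquad \tau_i=\lambda|z_i-v|,\qquad p=P(v).
$$

Choose $a\in[1,3]$ and numbers $p_i$ as follows:

- $p_i\in[P(z_i-),P(z_i)]$ if $z_i<v$;
- $p_i$ lies between $\alpha$ and $p$ if $z_i=v$;
- $p_i=\alpha$ if $z_i>v$.

Define

$$
d_i=Bp_i-U_{i-1}-\frac{u_i}2,\qquad D(x)=\begin{cases}BP(x)-kG(x),&x<v,\\ k-kG(x),&x\ge v.\end{cases}
$$

Let $V$ be a primitive of $\lambda D$ and put $y_i=s_iV(z_i)$. Fix the additive constant in $V$ by

$$
\sum_iu_iy_i=\tfrac12\,a\,kB(\alpha-p). \tag{5}
$$

We call a vector *admissible* at $z$ if, for some such choice, it equals

$$
g_i=\frac2{kB}\,u_i(d_i-y_i). \tag{6}
$$

We will repeatedly use

$$
|d_i|\le B,\qquad \tfrac14e^{-\tau_i}\le c_i\le e^{-\tau_i},\qquad |V(z_i)-V(v)|\le B\tau_i. \tag{7}
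$$

**Lemma 1.** *At a regular batch, the backward pass returns an admissible vector. If $P$ is continuous, then at any batch $z$ there is a locally Lipschitz function $\ell^\sharp\ge\ell$ with $\ell^\sharp(z)=\ell(z)$, whose Clarke subgradients at $z$ are all admissible.*

*Proof.* Put $\pi_i=u_i/k$. For all batches, sorted or not, define

$$
\ell^\sharp=R(v)+2\sum_i\pi_iR(z_i\wedge v)+\alpha\sum_{i,l}\pi_i\pi_l\,z_{\min(i,l)}.
$$

By (4), $\ell^\sharp\ge\ell$, with equality on sorted batches. Let $\theta_i$ be the derivative of $z_i\wedge v$ in its first argument, with any value in $[0,1]$ allowed at a tie. Treat $z$, $v$ and $\pi$ as separate variables, and evaluate at the given sorted batch.

- The derivative in $z_i$ is $2u_id_i/(kB)$, with $p_i=\alpha+\theta_i(P(z_i)-\alpha)$.
- The derivative in $v$ is $a(p-\alpha)$, with $a=1+2\sum_i\pi_i(1-\theta_i)$.
- The derivative in $\pi_i$ is $\phi(z_i)$, where $\phi(x)=2R(x\wedge v)+2\alpha\mathbb E(x\wedge Z)$ satisfies $\phi'=2D/B$ almost everywhere.

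With $S=\sum_ic_i$, implicit differentiation of (1) gives

$$
\frac{\partial v}{\partial z_i}=\frac{c_i}S,\qquad \frac{\partial\pi_l}{\partial z_i}=\frac{\lambda c_l}k\Big(\frac{c_i}S-\mathbf 1\{l=i\}\Big).
$$

Writing $\bar\phi=S^{-1}\sum_lc_l\phi(z_l)$, the total derivative is

$$
\frac{2u_id_i}{kB}+\frac{c_i}Sa(p-\alpha)-\frac{\lambda c_i}k\big(\phi(z_i)-\bar\phi\big).
$$

This is (6) with $V=\frac12\lambda B(\phi-\bar\phi)+akB(\alpha-p)/(2S)$, which satisfies $V'=\lambda D$ and (5).

For continuous $P$, the function $\ell^\sharp$ is a $C^1$ function of $z$ and of the minima $z_i\wedge v$. The Clarke chain rule [Clarke, 1983, Sec. 2.3] therefore places every subgradient among the vectors just computed.

At a regular batch, atoms of $P$ affect only the choice of derivative for $R$. The detached mask $\mathbf 1\{Y\le v\}$ selects $P(v)-\alpha$ at $v$. At $z_i<v$, the convention for $\operatorname{sgn}(0)$ selects some $p_i\in[P(z_i-),P(z_i)]$. □

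Centring $V$ at its $c$-weighted mean and using (5) and (7) gives

$$
\frac2{kB}\sum_iu_i|y_i|\le3|p-\alpha|+\frac4k\sum_ic_i\tau_i. \tag{8}
$$

Thus every admissible vector has $\|g\|_1\le7/\alpha$, and $\ell$ is globally Lipschitz.

### B.2 Proof of Theorem 1

We prove (3) for every batch and every admissible vector. Put

$$
e_i=u_i(d_i-y_i),\qquad \eta=\sum_i|e_i|=\tfrac12kB\|g\|_1,\qquad h=\max\{1,\sqrt\eta\},
$$

so that $\varepsilon=20h/k$. Let

$$
n=\#\{i:z_i\le v\},\qquad n_0=\#\{i:z_i\le v-r\},\qquad A=\sum_{i>n}u_i.
$$

For $i>n$ we have $d_i=u_i/2+\sum_{l>i}u_l\in[0,A]$. Also $D\ge0$ on $[v,\infty)$, so $V$ is non-decreasing there.

**Step 1: values far below the boundary.** We claim that

$$
\sum_{i\le n_0}u_i|y_i|\le2\eta+\tfrac1{10}. \tag{9}
$$

Suppose first that some $\tau_l\le4\log B$. Since $c_l|V(z_l)|=u_l|y_l|\le B+\eta$, the bounds (7) give $|V(v)|\le4B^4(B+\eta)+4B\log B$. Every $i\le n_0$ has $\tau_i\ge8\log B$. The left side of (9) is therefore at most

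$$
B^{-7}|V(v)|+8B^{-6}\log B\le4B^{-3}(B+\eta)+12B^{-6}\log B,
$$

which suffices because $B\ge16$.

Suppose instead that all $\tau_i>4\log B$. The integer $n-k=\sum_{i\le n}s_i-A$ then has modulus at most $B^{-3}$, so it is zero. Hence $\sum_{i\le n}c_i\le A\le2\sum_{i>n}c_i$. Put $\Omega=B\sum_ic_i\tau_i\le4B^{-2}\log B$. Comparing each $V(z_i)$ with $V(v)$ gives

$$
\sum_{i\le n}c_i|V(z_i)|\le2\sum_{i>n}c_i|V(z_i)|+2\Omega\le2(\eta+A^2)+2\Omega.
$$

Since $A\le B^{-3}$, this again proves (9).

Combining (9) with $\sum_{i\le n_0}s_i\le B^{-7}$ yields

$$
\sum_{i\le n_0}\big|Bp_i-i+\tfrac12\big|\le3\eta+\tfrac18. \tag{10}
$$

**Step 2: soft mass above the boundary.** We claim that $A\le3h$, and hence $n\ge k-3h$.

Each $u_i$ with $i>n$ is below $1/2$. We can therefore split these indices into a lower block $I_1$ and an upper block $I_2$, whose $u$-masses $A_1,A_2$ are within $1/4$ of $A/2$. The formula for $d_i$ gives

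$$
\sum_{I_1}u_id_i=A_1A_2+\tfrac12A_1^2,\qquad \sum_{I_2}u_id_i=\tfrac12A_2^2.
$$

For $i>n$, the sequence $y_i$ is non-decreasing once it is positive. So either $y_i\le A/2$ throughout $I_1$, or $y_i\ge A/2$ throughout $I_2$. Summing $e_i$ over the corresponding block gives $\eta\ge A_1A_2/2$. Thus $A^2\le8\eta+\frac14\le9h^2$.

**Step 3: a one-sided maximum principle.** We claim that

$$
m\le n\ \text{ and }\ \min\{d_m,y_m\}\ge4h\quad\Longrightarrow\quad y_i\ge y_m\ \text{ for all } i\ge m, \tag{11}
$$

and that

$$
\min\{d_m,y_m\}\le B(p-\alpha)_++7h\quad\text{for every }m. \tag{12}
$$

Call an index $i\le n$ *good* if $|e_i|\le h$. A good index has $|d_i-y_i|\le2h$, because $u_i\ge1/2$. At most $\eta/h\le h$ indices $i\le n$ are not good.

Let $m$ satisfy the hypothesis of (11). List $m$ and the later good indices as $m=m_0<\dots<m_L$. Suppose that $d_{m_l}\ge2h$ and $y_{m_l}\ge y_m$, as holds for $l=0$. Take $x$ strictly between $z_{m_l}$ and $z_{m_{l+1}}$, reading $v$ for the latter when $l=L$. Then $P(x)\ge p_{m_l}$ and $kG(x)\le U_{m_l}+h$, so

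$$
D(x)\ge d_{m_l}-\tfrac12-h\ge0.
$$

Hence $V$ is positive and non-decreasing on this interval. If $l<L$, monotonicity of $s_i$ gives $y_{m_{l+1}}\ge y_m\ge4h$, and goodness gives $d_{m_{l+1}}\ge2h$. By induction, $V$ is positive and non-decreasing on $[z_m,\infty)$, which proves (11).

Moreover, $U_{m_L}\ge k-A-h$ and $p_{m_L}\le\max\{p,\alpha\}$. So $d_{m_L}\le B(p-\alpha)_++5h$. This proves (12) for $m$ when $L=0$. When $L>0$, use $y_m\le y_{m_L}\le d_{m_L}+2h$. For all other indices, either $\min\{d_m,y_m\}<4h$, or $m>n$ and $d_m\le3h$.

From now on assume $h\le k/20$, since otherwise $\varepsilon>1$ and (3) is trivial.

**Step 4: the boundary is not too low.** We have $u_iy_i\le u_i\min\{d_i,y_i\}+|e_i|$. If $p<\alpha$, then (5) and (12) give $\frac12kB(\alpha-p)\le7hk+h^2$. In all cases, therefore,

$$
BP(v)\ge k-15h. \tag{13}
$$

**Step 5: values do not pile up at the boundary.** We claim that

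$$
BP(v-r)\le n_0+13h. \tag{14}
$$

Suppose otherwise. Every $i>n_0$ has $Bp_i\ge\min\{k,BP(v-r)\}$.

If $k-n_0\le12h$, then $BP(v-r)>k+h$. Hence $B(p-\alpha)\ge h$, and $d_i\ge0$ for all $i>n_0$.

If $k-n_0>12h$, then $n\ge n_0+9h$ by Step 2. So there is a good index $m$ with $n_0<m\le n_0+h+1$. For $n_0<i\le m$ we have $d_i\ge n_0+12h-i+\frac12\ge10h$, and thus $y_m\ge8h$. Now (12) gives $B(p-\alpha)\ge h$, and (11) gives $y_i>0$ for $i\ge m$.

In both cases, every $i>n_0$ has $d_i\ge0$ or $y_i\ge0$, and so $u_iy_i\ge-|e_i|$. Together with (9),

$$
\sum_iu_iy_i\ge-3\eta-\tfrac1{10}>-\tfrac12kh.
$$

This contradicts (5), because $B(p-\alpha)\ge h$.

**Step 6: the band.** For $\Delta\ge0$ we have $\sum_{l\ge0}(\Delta-l-\frac12)_+\ge\frac12\Delta^2-\frac18$. Whenever this sum is at most the left side of (10), it follows that $\Delta\le3h$.

For $x\ge v-r$, the upper bound in (3) follows from (13). For $x<v-r$, put $m=BF(x)\le n_0$. Every $i\le m$ has $p_i\le P(x)$, so the observation applies to $\Delta=(m-BP(x))_+$. This gives $BF(x)\le BP(x)+3h$.

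For $x\ge v$, the lower bound follows from $n\ge k-3h$. For $x<v$, put $m=BF(x-r)\le n_0$. Every $i$ with $m<i\le n_0$ has $p_i\ge P(x-r)$, so the observation gives

$$
\min\{BP(x-r)-m,\ n_0-m\}\le3h.
$$

In view of (14), either alternative implies $BP(x-r)\le m+16h\le BF(x)+16h$. Truncating at $k$ and dividing by $k$ proves (3). □

### B.3 Proof of Theorem 2

**Part 1.** The CDF $F^\alpha$ has a jump of at least $1/k$, and $P^\alpha$ is continuous.

**Part 2.** Take $z_1<\dots<z_m<0$ and $z_i=(i-\frac12)/B$ for $i>m$. Then $\mathrm{KS}\ge m/k$. As $\lambda\to\infty$, the balance $\sum_{i\le k}s_i=\sum_{i>k}u_i$ forces $v\to(z_k+z_{k+1})/2=\alpha$. The right side of (8) tends to zero, and $u_id_i\to-(i-\frac12)\mathbf 1\{i\le m\}$. Hence $\|g\|_1\to m^2/(kB)=\alpha(m/k)^2$.

**Part 3.** Put $w=\min\{\alpha/2,\,1-\alpha,\,\log B/(2\lambda)\}$, so that $Bw\ge B^{2/3}$ for large $B$.

First consider (1) with only $k+1$ values, keeping $B=k/\alpha$ as a constant. Lemma 1 and Steps 2–3 apply unchanged. Now $\sum_is_i=1$, and $z_i>v-w$ implies $s_i>1/(1+\sqrt B)$. Therefore

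$$
\#\{i:z_i\le v-w\}\ge k-\sqrt B. \tag{15}
$$

The loss is bounded below, so $\ell(z)+\zeta\|z\|_2$ has a minimiser $z^0$ for each $\zeta>0$. Lemma 1 and Fermat's rule give an admissible vector at $z^0$ with $\|g\|_2\le\zeta$. Take $\zeta$ so small that $\|g\|_2\le2\zeta$ implies $\eta\le1$.

We claim that $p>\alpha$ at $z^0$. Otherwise $v\le\alpha$, and (5) gives $\sum_iu_id_i\ge-1$. By (15), each index with $k-Bw/2\le i\le k-\sqrt B$ has

$$
d_i\le k-Bw-i+\tfrac32\le-Bw/3.
$$

For large $B$ there are at least $Bw/3$ such indices, each with $u_i\ge1/2$. Applying (12) to the others gives $\sum_iu_id_i\le-(Bw)^2/18+7k+1<-1$, a contradiction.

Thus $R$ is increasing near $v$. By (4), $\ell$ is a minimum of finitely many $C^1$ functions near $z^0$. Each of them that is active at $z^0$ has gradient norm at most $\zeta$ there. Every sufficiently close regular batch therefore has $\|g\|_2\le2\zeta$. Fix such a batch.

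If $v\le\alpha+w/2$, evaluating the CDFs at $v-w$ and using (15) gives $k\,\mathrm{KS}\ge Bw/2-\sqrt B$.

If $v>\alpha+w/2$, then (5) gives $\sum_iu_id_i\le-kBw/4+1$. Some $i$ then has $d_i\le-Bw/5$, and necessarily $z_i<v$. So $BP(z_i)\le i-Bw/5$, whereas $kF^\alpha(z_i)\ge i-1$.

In both cases $\mathrm{KS}\ge w/(6\alpha)$ for large $B$. Finally, append $B-k-1$ distinct values and send them to $+\infty$. The $k$ lowest values are unchanged. By (5)–(7), the new gradient coordinates tend to zero and the old ones tend to their previous values.

The last assertion follows from Theorem 1 when $\lambda/\log B\to\infty$. Otherwise, apply Part 3 along a subsequence with $\lambda=O(\log B)$. □

## C Convergence of the Guided Sampler

Throughout this appendix, $20\le k\le B-20$.

### C.1 A Small Gradient Implies a Small Excess

We first compare the hard and soft tails. We always have $G\le F^\alpha$. For $x<v$, the identity $s_i=u_ie^{\lambda(z_i-v)}$ gives $F^\alpha(x)-G(x)\le e^{\lambda(x-v)}$. For $x\ge v$, we have $1-G(x)\le\min\{1,Be^{-\lambda(x-v)}\}$. Hence

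$$
\int(F^\alpha-G)^2dx\le\frac{2+\log B}\lambda\le r. \tag{16}
$$

**Lemma 2.** *If some admissible vector has $\|g\|_1\le1/(12kB)$, then $\mathcal E_P(v,G)\le C_0\alpha^{-1}(r+\Delta_B(P))$, where $C_0$ is universal.*

*Proof.* Here $\eta\le1/24$ and $h=1$. Also $n_0\le k$, since $n_0-B^{-7}\le U_{n_0}\le k$. By (13) and (14), $q^-\le v\le q^++r$. Therefore $\mathcal B(v)\le15\Delta_B(P)+r$.

Next, $P(z_1+r)\ge1/(4B)$. This follows from (10) if $n_0\ge1$, and from (13) otherwise. So $F^\alpha(x)=0$ whenever $P(x+r)<1/(4B)$. Using (3) at all other points gives, for every $x$,

$$
|F^\alpha(x)-P^\alpha(x)|\le P^\alpha(x+r)-P^\alpha(x-r)+\frac{80}\alpha\min\{P(x+r),1/B\}.
$$

Since $\sum_{i\ge k}u_i\ge1$, we have $u_k\ge1/B$ and $z_k\le v+r$. The left side thus vanishes for $x\ge q^++2r$. Squaring and integrating up to that point gives $\mathcal C(F^\alpha)\le C\alpha^{-2}(r+\Delta_B(P))$. Equation (16) and Proposition 1 complete the proof. □

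### C.2 Uniform Descent

For a stacked batch $x\in\mathbb R^{Bd}$, let $f_t(x)=\sum_j\mathcal E_{P_j}(v_j,G_j)$, computed from the values $\Phi_j(t,x^{(m)})$. This function is non-negative and Lipschitz in $(t,x)$. Put

$$
\delta=\frac{C_0}\alpha\sum_j\Big(\frac{8\log B}{\lambda_j}+\Delta_B(P_j)\Big),\qquad c_0=\frac\kappa{12kB^{3/2}}.
$$

Say that a function $\Psi$ *descends at rate $c$* if

$$
\min_{|y-x|\le\varrho}\Psi(y)\le(\Psi(x)-c\varrho)_+\quad\text{for all }x\text{ and all }\varrho>0. \tag{17}
$$

**Lemma 3.** *Under Assumption 1, each $f_t-\delta$ descends at rate $c_0$.*

*Proof.* Suppose first that the references are continuous. Let $y$ minimise $f_t+c_0|\cdot-x|$ over the closed ball. If $y$ lies on the boundary, then $f_t(y)\le f_t(x)-c_0\varrho$.

If $y$ is interior, it remains a local minimiser when each loss is replaced by its majorant from Lemma 1. Fermat's rule and the chain rule give admissible vectors $g_j$ with

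$$
\kappa^2\sum_j\|g_j\|_2^2\le\sum_m\Big|\sum_jg_{jm}\nabla\Phi_j(t,y^{(m)})\Big|^2\le c_0^2.
$$

Hence $\|g_j\|_1\le1/(12kB)$ for every $j$, and Lemma 2 gives $f_t(y)\le\delta$.

For general references, convolve each $P_j$ with the uniform law on $[-\zeta,\zeta]$. By (4), every score changes by at most $3\zeta$, and so does its minimum. The new CDF lies between $P_j(\cdot-\zeta)$ and $P_j(\cdot+\zeta)$, so $\Delta_B$ converges as $\zeta\to0$. Inequality (17) passes to the limit. □

### C.3 Strongly Guided Diffusions

We use the following classical facts [Aronson, 1968, Bogachev et al., 2015]. Consider an SDE on $\mathbb R^N$ with bounded Borel drift and a scalar noise coefficient $\varsigma(t)$ bounded above and away from zero. It has a unique weak solution. Its transition density is a weak solution of the Fokker–Planck equation, locally in $L^2(H^1)$ at positive times. After elapsed time $s\le s_0$, this density is at most $Cs^{-N/2}e^{-|y-y_0|^2/(Cs)}$, where $C$ depends only on $N$, $s_0$ and the coefficient bounds.

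**Lemma 4.** *Let $\Psi$ be Lipschitz on $[0,1]\times\mathbb R^N$, and suppose that each $\Psi_t$ descends at rate $c>0$. Let $b$ be bounded and Borel, let $\varsigma$ be positive and continuous, and let*

$$
dX_t=(b-\Gamma\varsigma^2\nabla\Psi_t)(X_t)\,dt+\varsigma\,dW_t,\qquad X_0=x_0.
$$

*For every $\zeta>0$, with probability tending to one as $\Gamma\to\infty$,*

$$
\Psi_1(X_1)<\zeta\qquad\text{and}\qquad\sup_t\Psi_t(X_t)<\Psi_0(x_0)_++\zeta.
$$

*Proof.* Constants below do not depend on $\Gamma$. For $0\le s\le\Gamma^2$, put $Y_s=\Gamma X_{s/\Gamma^2}$ and $\psi_s(y)=\Gamma\Psi_{s/\Gamma^2}(y/\Gamma)$. Then $Y$ has bounded drift $b/\Gamma-\varsigma^2\nabla\psi$ and noise coefficient $\varsigma$. If $L$ is a Lipschitz constant for $\Psi$, each $\psi_s$ is $L$-Lipschitz and descends at rate $c$, and $|\partial_s\psi|\le L/\Gamma$. Write $\mu=e^{-2\psi_s}$.

**A weighted inequality.** For $\varphi\in H^1_{\rm loc}$ with $\int\varphi^2\mu<\infty$, we claim that

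$$
\int\varphi^2\mu\le C\int|\nabla\varphi|^2\mu+C\int_{\{\psi_s\le C\}}\varphi^2\mu. \tag{18}
$$

Let $I_x$ be the unit cube centred at $x$, and let $O_x$ be the ball of radius $K/c+\sqrt N$ about $x$, with $K$ to be chosen. If $x\in\mathbb Z^N$ and $\psi_s(x)>K$, then (17) gives $y$ with $|y-x|\le K/c$ and $\psi_s(y)\le\psi_s(x)-K$. Integrating along translations from $I_x$ to $I_y$ gives

$$
\int_{I_x}\varphi^2\le2\int_{I_y}\varphi^2+2(K/c)^2\int_{O_x}|\nabla\varphi|^2.
$$

Since $\psi_s$ is Lipschitz, it follows that

$$
\int_{I_x}\varphi^2\mu\le2e^{2L\sqrt N-2K}\int_{O_x}\varphi^2\mu+C_K\int_{O_x}|\nabla\varphi|^2\mu.
$$

Each point lies in at most $(2K/c+2\sqrt N+1)^N$ of these balls. Choose $K$ so that this number times $2e^{2L\sqrt N-2K}$ is at most $1/2$. The remaining lattice cubes lie in $\{\psi_s\le K+L\sqrt N\}$. Summing over all cubes and absorbing $\frac12\int\varphi^2\mu$ proves (18).

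**An energy estimate.** Let $\rho_s$ be the density of $Y_s$, and put $\varphi=\rho_s/\mu$ and $E(s)=\int\varphi^2\mu$. The Gaussian bound shows that $E$ is finite for $s>0$ and that $E(1)\le Ce^{2\Gamma\Psi_0(x_0)}$. With the Markov property, it also gives $\|\rho_s\|_\infty\le C$ for $s\ge1$.

The Fokker–Planck equation reads

$$
\partial_s\rho=\operatorname{div}\big(\tfrac12\varsigma^2\mu\nabla\varphi-\mu\varphi\,b/\Gamma\big).
$$

Test it against $\varphi$ times a squared cutoff, and remove the cutoff using the Gaussian bound. For $s\ge1$ and large $\Gamma$, we obtain in integrated form

$$
\begin{aligned}
E'&\le-\varsigma^2\int|\nabla\varphi|^2\mu+\frac C\Gamma\int\varphi|\nabla\varphi|\,\mu+\frac{2L}\Gamma E\\
&\le-\frac{\varsigma^2}2\int|\nabla\varphi|^2\mu+\frac C\Gamma E\ \le\ -2c_1E+C
\end{aligned}
$$

for some $c_1>0$. The last step uses (18) and $\int_{\{\psi_s\le C\}}\varphi^2\mu\le e^{2C}\|\rho_s\|_\infty$. Therefore $E(s)^{1/2}\le C(1+e^{\Gamma\Psi_0(x_0)-c_1s})$.

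**Conclusion.** With probability tending to one, $\sup_s|Y_s-Y_0|\le C\Gamma^2$. For any level $a$ and $s\ge1$, the Cauchy–Schwarz inequality gives

$$
\mathbb P\big(\psi_s(Y_s)\ge\Gamma a,\ |Y_s-Y_0|\le C\Gamma^2\big)\le C\Gamma^Ne^{-\Gamma a}\big(1+e^{\Gamma\Psi_0(x_0)-c_1s}\big).
$$

Taking $s=\Gamma^2$ and $a=\zeta$ proves the terminal claim.

For the supremum, take $a=\Psi_0(x_0)_++\zeta/2$ and sum over the integers $s\in[1,\Gamma^2]$. Between grid times, $\Psi_t(X_t)$ changes by at most $C/\Gamma$ plus $L$ times the modulus of continuity of $\int\varsigma\,dW$ at scale $\Gamma^{-2}$. This tends to zero in probability. □

### C.4 Proof of Theorem 3

**The limit $T\to\infty$.** Fix $t$. Consider the stacked batches for which some projection is non-regular, or has a value or boundary at an atom of its reference. Since $\nabla\Phi_j\ne0$ and $0<\partial v/\partial z_i<1$, they form a countable union of regular level sets of $C^1$ functions, which is a null set. Off this set, the total drift in (2) is jointly continuous and equals $\mathbf b=b-\Gamma\chi\nabla f_t$. It is bounded everywhere.

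Let $\bar t=\lfloor Tt\rfloor/T$ and $Z_t^T=X_0+\int_0^t\varsigma(\bar u)\,dW_u$. By Girsanov's theorem, the chain (2) has the law of $(Z^T_{t_l})_l$ under the density

$$
\exp\Big(\int_0^1\vartheta^T_t\cdot dW_t-\frac12\int_0^1|\vartheta^T_t|^2dt\Big),\qquad \vartheta^T_t=\frac{\mathbf b(\bar t,Z^T_{\bar t})}{\varsigma(\bar t)}.
$$

As $T\to\infty$, $Z^T$ converges uniformly in probability to $Z=X_0+\int\varsigma\,dW$, which has a density at each positive time. By bounded convergence, $\vartheta^T\to\mathbf b(t,Z_t)/\varsigma(t)$ in $L^2(dt\otimes\mathbb P)$. The densities therefore converge in probability, and in $L^1$ because they and their limit have mean one. So the terminal batch converges in law to $X_1$, where

$$
dX_t=(b-\Gamma\chi\nabla f_t)(X_t)\,dt+\varsigma\,dW_t. \tag{19}
$$

The same argument allows $b,\varsigma,\chi,\Phi,D_x\Phi$ to depend on $T$, provided they converge locally uniformly and the bounds in Assumption 1 hold uniformly. It also allows weakly convergent initial laws and a noiseless final step.

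**The limit $\Gamma\to\infty$.** By dominated convergence, we may condition on $X_0=x_0$. Put $\omega=\chi/\varsigma^2$, and let $\omega_-$ and $\omega_+$ be the minimum of $\omega\wedge1$ and the maximum of $\omega\vee1$. Choose $M$ with $\omega_-M>\omega_+f_0(x_0)+1$, and define

$$
\Psi_t=\omega(t)\min\{f_t-\delta,M\}+(f_t-\delta-M)_+.
$$

This function is jointly Lipschitz, and it descends at rate $\omega_-c_0$ by Lemma 3. The diffusion of Lemma 4 agrees in law with (19) until $f_t-\delta$ reaches $M$. Reaching $M$ requires $\Psi_t(X_t)>\Psi_0(x_0)_++1$, which has vanishing probability. The terminal claim of Lemma 4 now gives $\mathbb P(f_1(X_1)\ge2\delta)\to0$.

The set $\{f_1\ge2\delta\}$ is closed. By the portmanteau theorem, the terminal batch of (2) satisfies

$$
\lim_{\Gamma\to\infty}\limsup_{T\to\infty}\mathbb P\big(f_1(X_T^{(1:B)})\ge2\delta\big)=0. \tag{20}
$$

On the complementary event, Proposition 1 and (16) give

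$$
\sum_j\int(F_j^\alpha-P_j^\alpha)^2dx\le\frac{4\delta}\alpha+\sum_j\frac{16\log B}{\lambda_j},
$$

which is the required bound. □

### C.5 Proof of Corollary 1

For each $B$, choose $\Gamma$ and $T$ so that the probability in (20) is at most $1/B$, and work on the complementary event. Since $\delta\to0$, the first assertion follows. We now drop the index $j$.

Suppose that the quantiles are unique. Then $\mathcal B(v)\le2\delta$ forces $v\to q$. The generated VaR is $z_k\le v+r$, so $\limsup z_k\le q$. When $z_k<q$, we have $\int_{z_k}^q(1-P^\alpha)^2\le\mathcal C(F^\alpha)\to0$. Hence $z_k\to q$.

Finally, $F^\alpha$ takes values in multiples of $1/k$. Separating the points where $|F^\alpha-P^\alpha|\ge1/(2k)$ from the rest gives

$$
|F^\alpha-P^\alpha|\le2k(F^\alpha-P^\alpha)^2+\min\{P^\alpha,1/k\}\,\mathbf 1\{x<q\}.
$$

Under the last hypothesis, $\delta=o(1/B)$, so the integral of the first term tends to zero. The integral of the second tends to zero by dominated convergence. Thus $W_1(F^\alpha,P^\alpha)\to0$, and the means converge. □
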